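\documentclass[draftcls,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Fa}{\mathbf{F}}
\newcommand{\bP}{\bar{P}}
\newcommand{\Cb}{\bar{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sequential Detection with Mutual Information Stopping Cost:
A Short Proof of a Corrected Monotonicity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the monotone policy theorem of
Krishnamurthy, Bitmead, Gevers and Miehling. Linear Gaussian targets with
positive definite error covariances are tracked through missed detections. The
cost of stopping is an increasing function $\Fa$ of the mutual informations of
the lower priority targets, minus the mutual information of the top priority
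target. We show that the optimal decision is monotone, in the positive definite
order, in the covariances of the top priority target for every $\Fa$, and in
the remaining covariances when $\Fa$ is affine. The proof is one data
processing argument followed by a comparison of sample paths. The original
statement claims more, and we show that the additional claims are false. For
every non-affine $\Fa$, monotonicity in the remaining covariances fails in some
model. Moreover, the optimal decision need not be a function of the eigenvalues
of the covariances.
\end{abstract}

\section{Introduction}

A sensor tracks $L$ Gaussian targets and sometimes misses a detection. One
target, labelled $a$, has top priority. At each epoch a controller either pays
a fixed price for another measurement, or stops. On stopping it pays an
increasing function $\Fa$ of the mutual informations of the other targets,
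minus the mutual information of target $a$. How does the best decision depend
on the current error covariances?

Krishnamurthy, Bitmead, Gevers and Miehling \cite{KBGM} posed this problem in
the setting of radar resource management. Their main theorem
\cite[Theorem~1]{KBGM} asserts that the decision is monotone in each covariance
matrix, and also in its vector of eigenvalues. Their proof is an induction on
value iteration. It uses supermodularity, the order preserving property of the
Riccati map, and determinant identities that involve the inverse of the process
noise covariance. The proof given here needs none of these.

{\em Why is there a short proof?} Enlarging a prior covariance amounts to
adding an independent Gaussian offset to the initial state. The resulting
increase in log-determinant at time $k$ measures the information that the state
carries about the offset, given the observations. This cannot exceed the
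information present at time $0$. Hence a larger prior covariance makes the
log-determinant grow less, over every horizon and for every pattern of missed
detections. It remains only to use the same stopping time from both priors.

\noindent{\bf Organization and Main Results}:\\
(i) Sections~\ref{sec:model} and~\ref{sec:problem} set up the problem, assuming
that the covariances are positive definite so that the cost is defined.
Theorem~\ref{thm:main} gives monotonicity in the covariances of target $a$ for
every $\Fa$, and in the other covariances for affine $\Fa$. It also gives
monotonicity in the eigenvalues when the eigenvectors are held fixed.\\
(ii) Theorem~\ref{thm:main} is narrower than the statement printed in
\cite{KBGM}, because {\em that statement is false}. Section~\ref{sec:limits}
shows that every non-affine $\Fa$ has a counterexample, and that the
unrestricted eigenvalue claim fails even for linear $\Fa$
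(Theorem~\ref{thm:sharp}).\\
(iii) Section~\ref{sec:examples} checks that Theorem~\ref{thm:main} covers the
radar model and the costs used in the simulations of \cite{KBGM}. It also gives
counterexamples in which the targets are random walks.\\
(iv) The proofs are in the appendix. Appendices~\ref{app:main}
and~\ref{app:det} contain the whole proof of Theorem~\ref{thm:main}. They use no
result from \cite{KBGM}, and the only inequality they quote is that
conditioning does not increase entropy.

{\em Earlier work}: We know of no other proof, and no earlier correction, of
\cite[Theorem~1]{KBGM}. From that paper we keep the device of subtracting the
stopping cost and the idea of studying a ratio of determinants. Our auxiliary
inequality (Theorem~\ref{thm:det}) is essentially known. For positive definite
process noise, its one-step case is \cite[Theorem~2]{KBGM}, and it is also an
instance of the nonexpansiveness of Riccati maps in invariant metrics
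\cite{Bou93,LL08}. Proving determinant inequalities with Gaussian entropies is
a classical method \cite{CT88,DC01}, and \cite{COC99} compares differently
initialized filters through relative entropy. Using one stopping time for two
coupled processes is a standard argument; see \cite[Section~3.2]{Hob20} and its
references. The contribution here is the combination of these ideas, together
with the counterexamples.

\section{Target Dynamics and Tracker}\label{sec:model}

Target $l\in\{1,\ldots,L\}$, $L\ge2$, has a state in $\reals^m$ and follows the
model
\begin{equation}\label{eq:model}
s_{k+1}=Fs_k+w_k,\qquad z_k=Hs_k+v_k .
\end{equation}
All quantities may depend on $l$, and we omit this superscript when discussing
one target. The initial state $s_0$ and the noises $w_k\sim N(0,Q)$,
$v_k\sim N(0,R)$ are independent Gaussian vectors, with $Q\succeq0$ and
$R\succ0$. The priority of the target is absorbed into $R$.

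The observation $z_k$ is received if $\gamma_k=1$ and lost if $\gamma_k=0$. The
vectors $(\gamma_k^1,\ldots,\gamma_k^L)$ are i.i.d.\ over time and independent
of the states and noises. We call their sequence the {\em detection pattern}.
A target of zero priority has $\gamma_k\equiv0$.

The tracker maintains two covariances for each target:
\begin{equation}\label{eq:riccati}
P_{k+1}=F\bigl(P_k^{-1}+\gamma_kH^TR^{-1}H\bigr)^{-1}F^T+Q,\qquad
\bP_{k+1}=F\bP_kF^T+Q .
\end{equation}
The first recursion is the Riccati equation of the Kalman filter.\footnote{This
is the predicted covariance, as in \cite[Eq.~(2)]{KBGM}. The proofs of
Theorems~\ref{thm:main} and~\ref{thm:det} apply equally to the filtered
covariance.} The second is the same recursion with every observation lost.

Throughout, the initial covariances are positive definite and
\begin{equation}\label{eq:nondeg}
FF^T+Q\succ0\quad\text{for every target.}
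\end{equation}
Both updates in (\ref{eq:riccati}) produce a matrix with kernel
$\ker F^T\cap\ker Q$. So (\ref{eq:nondeg}) is exactly the condition for the
log-determinants below to stay finite. It holds if $F$ is invertible or if
$Q\succ0$.

\section{Sequential Detection Problem}\label{sec:problem}

{\em Notation}: From now on $P=(P^a,\bP^a,P^{-a},\bP^{-a})$ collects all the
covariances, with $-a$ standing for the targets $l\ne a$. We write $P_k$ for
its value at time $k$ when $P_0=P$. The determinant is $|\cdot|$ and logarithms
are natural. Monotonicity is meant in the weak sense, with respect to $\succeq$
for matrices and componentwise for vectors and tuples.

\subsection{The Stopping Cost}

Fix weights $\alpha^l,\beta^l\ge0$ and an increasing function
$\Fa:\reals^{L-1}\to\reals$. The weighted mutual information of target $l$ and
the stopping cost are \cite[Eqs.~(6), (8)]{KBGM}
\begin{equation}\label{eq:cost}
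i^l(P)=\alpha^l\log|\bP^l|-\beta^l\log|P^l|,\qquad
\Cb(P)=-i^a(P)+\Fa\bigl(i^{-a}(P)\bigr).
\end{equation}
Cases 1, 2 and 3 of \cite{KBGM} take $\Fa$ to be the maximum, the minimum and
the sum, respectively. Case 4 is the conditional entropy cost, obtained by
setting the weights $\alpha^l$ to zero.

\subsection{The Decision Problem}

The actions are $1$ (stop) and $2$ (continue), and continuing costs $c>0$ per
epoch. The covariances depend on the observations only through the detection
pattern. A decision rule is therefore an almost surely finite stopping time
$\tau\ge0$ of the pattern, with the event $\{\tau=k\}$ determined by the
detections before time $k$. The optimal cost is\footnote{We time the stopping
cost as in Bellman's equation \cite[Eq.~(15)]{KBGM}. An expectation is $+\infty$
if the positive part of the integrand is not integrable. With this convention,
expectation preserves order.}
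\begin{equation}\label{eq:value}
\bar V(P)=\inf_\tau\E\{c\tau+\Cb(P_\tau)\}.
\end{equation}
The optimal policy $\mu^*$, with ties resolved by stopping, stops exactly when
$\bar V(P)=\Cb(P)$. Define the excess cost of stopping at time $k$ rather than
at time $0$ by
\begin{equation}\label{eq:excess}
D_k(P)=ck+\Cb(P_k)-\Cb(P).
\end{equation}
Then
\begin{equation}\label{eq:policy}
\mu^*(P)=2\quad\Longleftrightarrow\quad
\E\{D_\tau(P)\}<0\ \text{ for some }\tau .
\end{equation}

As in \cite{KBGM}, attainment of the infimum in (\ref{eq:value}) is a matter of
standard theory and is not part of the theorem. For example, if $D_k\to\infty$
almost surely and $\inf_kD_k$ is integrable, the stationary policy $\mu^*$
attains it \cite[Chapter~3]{Fer}, so restricting to stationary policies loses
nothing. Our proof uses only (\ref{eq:policy}).

\subsection{Main Result: Monotonicity of the Optimal Decision}

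\begin{framed}
\begin{theorem}\label{thm:main}
Consider problem (\ref{eq:value}) with cost (\ref{eq:cost}), positive definite
covariances, and targets satisfying (\ref{eq:nondeg}).
\begin{enumerate}
\item For every $\Fa$, the policy $\mu^*$ is increasing in $P^a$ and decreasing
in $\bP^a$.
\item If $\Fa$ is affine, that is, $\Fa(x)=b+\sum_{l\ne a}\omega_lx_l$ with
$\omega_l\ge0$, then $\mu^*$ is also decreasing in $P^{-a}$ and increasing in
$\bP^{-a}$.
\item If all $\alpha^l=0$, then $\mu^*$ depends only on $(P^a,P^{-a})$. It is
increasing in $P^a$ and, for affine $\Fa$, decreasing in $P^{-a}$.
\end{enumerate}
Each of these monotonicity properties also holds in the eigenvalues of the
matrix concerned, when its eigenvectors are held fixed.
\end{theorem}
\end{framed}

The second claim covers Case 3 for every $L$, and Cases 1 and 2 when $L=2$. The
proof is in Appendix~\ref{app:main}. It rests on the following fact about a
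single target, which is proved in Appendix~\ref{app:det}.

\begin{framed}
\begin{theorem}\label{thm:det}
Fix a target satisfying (\ref{eq:nondeg}), a detection pattern and $k\ge0$. Let
$\Phi_k(\Sigma)$ be the result of $k$ steps of the Riccati equation
(\ref{eq:riccati}) started from $\Sigma\succ0$. Then
\[
\delta_k(\Sigma)=\log|\Phi_k(\Sigma)|-\log|\Sigma|
\]
is decreasing in $\Sigma$.
\end{theorem}
\end{framed}

\noindent{\em Discussion}: Theorem~\ref{thm:det} treats all horizons at once,
which is why no induction is needed. The pattern with no detections gives the
recursion for $\bP_k$, so that recursion needs no separate argument. The matrix
$F$ may be unstable and $Q$ may be singular. The proof of
Theorem~\ref{thm:main} is also unchanged if a deadline $\tau\le N$ is imposed.

\section{Limits of the Monotone Structure}\label{sec:limits}

In \cite[Theorem~1]{KBGM} all four monotonicity properties are asserted for
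every increasing $\Fa$. They are also asserted for the ordered eigenvalues,
with no condition on the eigenvectors. The next result, proved in
Appendix~\ref{app:sharp}, shows that neither extension holds.

\begin{framed}
\begin{theorem}\label{thm:sharp}
There are target dynamics with $m=2$, satisfying (\ref{eq:nondeg}), for which
the following hold.
\begin{enumerate}
\item Let $\Fa$ be increasing and not affine. For a suitable $c$, all
$\beta^l=1$ and all $\alpha^l=0$, no optimal policy is decreasing in $P^{-a}$.
With all $\alpha^l=1$ instead, no optimal policy is increasing in $\bP^{-a}$.
\item Let $L=2$, $\Fa(x)=x$, $c=2$ and all weights equal to $1$. For each of
$P^a,\bP^a,P^{-a},\bP^{-a}$, replacing that matrix by another with the same
eigenvalues can change the unique optimal action. For $P^a$ and $P^{-a}$ this
remains true when all $\alpha^l=0$.
\end{enumerate}
\end{theorem}
\end{framed}

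Thus the policy has all four monotonicity properties in every model {\em if and
only if} $\Fa$ is affine. A policy monotone in the eigenvalues would take equal
values at matrices with equal eigenvalues, so the second claim refutes the
eigenvalue assertion.

\noindent{\em Discussion}: Two steps in \cite{KBGM} account for the
discrepancy. First, the proof of Lemma~4 there evaluates the maximum or minimum
at the same target before and after an update, although the extremal target can
change. Second, Section~III-C there identifies monotonicity in $\succeq$ with
monotonicity in the eigenvalues. Ordered matrices have ordered eigenvalues, but
the converse is false.

\section{Application: Radar Model and Random Walk Examples}\label{sec:examples}

\subsection{The Radar Model}

The linearized radar model of \cite[Section~V]{KBGM} has constant velocity
dynamics with $m=4$. Its matrix $F$ is invertible, so (\ref{eq:nondeg}) holds,
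although $Q$ has rank two. Both simulation studies in \cite{KBGM} use Case 3.
Hence all four monotonicity properties hold for them.

The infimum in (\ref{eq:value}) is also attained in this model. Indeed
$\|F^{\pm k}\|=O(k)$, and for each target
\[
P_{k+1}\preceq FP_kF^T+Q,\qquad
P_{k+1}^{-1}\preceq F^{-T}(P_k^{-1}+H^TR^{-1}H)F^{-1}.
\]
So the covariances and their inverses grow at most polynomially, uniformly in
the pattern. In Cases 1--3 this gives $D_k=ck+O(\log k)$, and the criterion
stated after (\ref{eq:policy}) applies.

\subsection{Example 1: Maximum and Minimum Costs}

The model behind Theorem~\ref{thm:sharp} has singular $F$ and $Q$. This example
and the next show that the failures also occur with $F=\Id$ and $Q\succ0$.

Take $F=H=\Id$, $c=1$, $\alpha^l=0$ and $\beta^l=1$. Target $a$ is always
detected and has $Q^a=\Id$ and $R^a=P^a=2\,\Id$. This is a fixed point of the
Riccati equation, so target $a$ contributes nothing to $D_k$. The other targets
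have zero priority. Then $D_k$ is deterministic. Continuing is the only optimal
action if $D_1<0$, and stopping is the only optimal action if $D_k>0$ for all
$k\ge1$.

Let $m=1$ and $L=3$. Give the two unobserved targets noise variances $1$ and
$2$, and initial variances $x$ and $y$. In Case 1,
\[
D_k=k-\log\frac{\min(x+k,\,y+2k)}{\min(x,y)} .
\]
At $(x,y)=(1,1)$ we have $D_k=k-\log(1+k)>0$ for $k\ge1$, so we stop. At
$(2,1)$ we have $D_1=1-\log3<0$, so we continue.

In Case 2 the same formula holds with $\max$ in place of $\min$. At
$(1,\frac12)$ we have $D_k=k-\log(2k+\frac12)>0$ for $k\ge1$, so we stop. At
$(1,1)$ we have $D_1=1-\log3<0$, so we continue. In both cases, raising a
component of $P^{-a}$ raises the action from $1$ to $2$, contrary to
\cite[Theorem~1]{KBGM}.

\subsection{Example 2: Equal Eigenvalues}

Keep the setting of Example 1, but let $m=L=2$ and $\Fa(x)=x$. The unobserved
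target has noise covariance $\diag(1,2)$ and initial covariance $\diag(x,y)$.
Then
\[
D_k=k-\log\bigl[(1+k/x)(1+2k/y)\bigr].
\]
At $\diag(1,6)$ we stop, since $(1+k)(1+k/3)\le(8/3)^k<e^k$ for $k\ge1$. At
$\diag(6,1)$ we continue, since $D_1=1-\log(7/2)<0$.

\section{Conclusions}

For positive definite covariances, a data processing argument shows that the
growth of the log-determinant along any detection pattern decreases with the
prior covariance. Comparing two priors under one stopping time then gives
monotonicity of the optimal decision in the covariances of the top priority
target, and in all covariances when $\Fa$ is affine. The remaining assertions
of \cite[Theorem~1]{KBGM}, for non-affine $\Fa$ and for eigenvalues with
varying eigenvectors, fail in general.

\appendix[Proofs of Theorems \ref{thm:main}, \ref{thm:det} and \ref{thm:sharp}]

\subsection{Preliminaries}

We use the following textbook facts \cite{AM79,CT06}.
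\begin{enumerate}
\item Fix the detection pattern and let $s_0$ be Gaussian with covariance
$\Sigma$. Given the observations received before time $k$, the state $s_k$ is
Gaussian with covariance $\Phi_k(\Sigma)$. This covariance depends neither on
the mean of $s_0$ nor on the observed values.
\item A Gaussian vector in $\reals^m$ with covariance $\Sigma\succ0$ has
differential entropy $h=\frac12\log|\Sigma|+\frac m2\log(2\pi e)$.
\item Conditional mutual information satisfies
\[
I(X;Y\mid Z)=h(Y\mid Z)-h(Y\mid X,Z)=h(X\mid Z)-h(X\mid Y,Z),
\]
and conditioning on more information does not increase entropy.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{IEEEproof}
Fix $k$ and the detection pattern. Let $\delta_k^l$ be the function of
Theorem~\ref{thm:det} for target $l$, and let $\bar\delta^l_k$ be the same
function with every observation lost. By Theorem~\ref{thm:det}, the increment
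\[
\Delta_k^l:=i^l(P_k)-i^l(P)
=\alpha^l\bar\delta_k^l(\bP^l)-\beta^l\delta_k^l(P^l)
\]
is increasing in $P^l$ and decreasing in $\bP^l$. Now
\[
D_k(P)=ck-\Delta_k^a+\bigl[\Fa(i^{-a}(P_k))-\Fa(i^{-a}(P))\bigr].
\]
The bracket does not involve target $a$, so $D_k$ is decreasing in $P^a$ and
increasing in $\bP^a$. For affine $\Fa$ the bracket equals
$\sum_{l\ne a}\omega_l\Delta_k^l$, so $D_k$ is also increasing in $P^{-a}$ and
decreasing in $\bP^{-a}$.

Let $P'$ be obtained from $P$ by moving a covariance in a direction in which
$\mu^*$ is claimed to increase. We have shown that $D_k(P')\le D_k(P)$ for every
$k$ and every pattern. The law of the pattern does not depend on the initial
covariances. Hence
\[
\E\{D_\tau(P')\}\le\E\{D_\tau(P)\}\quad\text{for every }\tau .
\]
By (\ref{eq:policy}), $\mu^*(P)=2$ implies $\mu^*(P')=2$. This proves the first
two claims.

The third follows because $D_k$ does not involve any $\bP^l$ when all
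$\alpha^l=0$. The eigenvalue statement holds because $U\diag(\lambda)U^T$ is
increasing in $\lambda$ for a fixed orthogonal matrix $U$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:det}}\label{app:det}

\begin{IEEEproof}
Let $\Sigma'=\Sigma+BB^T$. Run (\ref{eq:model}) from $s_0=x+B\xi$, where
$x\sim N(0,\Sigma)$ and $\xi\sim N(0,\Id)$ are independent of each other and of
the noises. Let $Z$ be the observations received before time $k$.

The state $s_0$ has covariance $\Sigma'$, and has covariance $\Sigma$ given
$\xi$. So $s_k$ has covariance $\Phi_k(\Sigma')$ given $Z$, and
$\Phi_k(\Sigma)$ given $(Z,\xi)$. Therefore
\begin{align*}
\frac12\log\frac{|\Phi_k(\Sigma')|}{|\Phi_k(\Sigma)|}
=I(\xi;s_k\mid Z)
&=h(\xi\mid Z)-h(\xi\mid s_k,Z)\\
&\le h(\xi)-h(\xi\mid s_0)
=I(\xi;s_0)=\frac12\log\frac{|\Sigma'|}{|\Sigma|}.
\end{align*}
The inequality uses $h(\xi\mid Z)\le h(\xi)$ and
$h(\xi\mid s_k,Z)\ge h(\xi\mid s_0)$. The latter holds because $(s_k,Z)$ is a
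function of $s_0$ and the noises, and the noises are independent of
$(\xi,s_0)$. All entropies are finite, since $\Sigma$ and $\Phi_k(\Sigma)$ are
positive definite. Rearranging gives $\delta_k(\Sigma')\le\delta_k(\Sigma)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{IEEEproof}
Give every target the parameters
\[
F=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
H=\begin{pmatrix}0&1\end{pmatrix},
\]
with arbitrary $R$ and arbitrary detection probabilities. Then $FF^T+Q=\Id$.
Write $\langle u,v\rangle=\diag(e^u,e^v)$. Both updates in (\ref{eq:riccati})
send $\langle u,v\rangle$ to $\langle0,u\rangle$, whether or not there is a
detection. The successive log-determinants starting from $\langle u,v\rangle$
are therefore
\[
u+v,\quad u,\quad 0,\quad 0,\ \ldots
\]
Below, every covariance that is not specified equals $\Id=\langle0,0\rangle$
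and so contributes nothing. Since $D_k$ is deterministic, $D_1<0$ forces
continuing, and $D_k>0$ for all $k\ge1$ forces stopping.

{\em Claim 1.} For $d\in\reals^{L-1}$ put $g_d(x)=\Fa(x+d)-\Fa(x)$. Suppose
that every $g_d$ is increasing. Since $g_d(x)=-g_{-d}(x+d)$, every $g_d$ is
also decreasing, and hence constant. Then $\Fa-\Fa(0)$ is additive and
increasing, and therefore linear. This contradicts the hypothesis. So there
exist $d$, points $x\le x'$ and a number $t$ with
\[
g_d(x')<t<g_d(x).
\]

Choose $c>\max\{0,\Fa(x')-\Fa(0)\}$. For $y\in\{x,x'\}$, start from
\[
P^a=\langle0,c-t\rangle,\qquad P^l=\langle-y_l,-d_l\rangle\quad(l\ne a).
\]
The successive stopping costs are $c-t+\Fa(y+d)$, then $\Fa(y)$, then $\Fa(0)$
forever. Hence
\[
D_1=t-g_d(y),\qquad D_k-D_1=(k-1)c+\Fa(0)-\Fa(y)>0\quad(k\ge2).
\]
So one must continue at $y=x$ and stop at $y=x'$. Since $P^{-a}$ is larger at
$y=x$, no optimal policy is decreasing in $P^{-a}$.

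Now let all $\alpha^l=1$, keep $P^a$, and take $P^l=\Id$ and
$\bP^l=\langle y_l,d_l\rangle$ for $l\ne a$. The stopping costs, and hence the
actions, are the same as before. Since $\bP^{-a}$ is smaller at $y=x$, no
optimal policy is increasing in $\bP^{-a}$.

{\em Claim 2.} Pick one of the four matrices, and let $\epsilon=\pm1$ be the
sign with which its log-determinant enters $\Cb$. If the matrix is
$\langle0,3\epsilon\rangle$, the stopping costs are $3,0,0,\ldots$, so $D_1=-1$
and one must continue. If it is $\langle3\epsilon,0\rangle$, they are
$3,3,0,\ldots$, so $D_1=2$ and $D_k=2k-3>0$ for $k\ge2$, and one must stop. The
two matrices have the same eigenvalues. For $P^a$ and $P^{-a}$, the weights
$\alpha^l$ play no role in this calculation.
\end{IEEEproof}

\end{document}
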